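# Min–Max Partitioning with Several Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandrasekaran and Chekuri showed how to partition the $n$-element ground set of a symmetric submodular function $f$ into $k$ non-empty parts minimizing $\max_i f(V_i)$ in time $n^{O(k^2)}T$, where $T$ is the evaluation time. We extend their theorem to several criteria.

For symmetric submodular functions, we describe *all* optimum partitions within the same deterministic time bound. Among them we can then minimize any linear assignment cost. More generally, we can enforce budgets for a constant number of such functions at once, provided each budget is at most that function's own optimum for a constant number of parts.

For hypergraphs of arbitrary rank we handle arbitrary budgets, without assignment costs. Given $m$ hyperedges and $t$ non-negative weight functions, a Monte Carlo algorithm computes the Pareto front of the $t$ minmax objectives in time $n^{O(tk^2)}m^{O(tk)}$.

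Under the Exponential Time Hypothesis (ETH), both extensions need an exponent of order $k^2$, even in graphs.

**Keywords** Hypergraphs · Submodular functions · Partitioning · Multicriteria optimization

## 1 Introduction

A *$k$-partition* of an $n$-element set $V$ is an ordered tuple $\mathcal P=(V_1,\dots,V_k)$ of disjoint non-empty sets with union $V$. We always assume $2\le k\le n$. For $f:2^V\to\mathbb R$, let $\mathrm{cost}_f(\mathcal P)=\max_i f(V_i)$, and let $\mathrm{OPT}_k(f)$ be the least cost of a $k$-partition. A partition attaining this value is *minmax*.

The function $f$ is *submodular* if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B$. It is *symmetric* if $f(A)=f(V\setminus A)$ for all $A$. The main example is the cut function $X\mapsto w(\delta(X))$ of a hypergraph with non-negative weights $w$, where $\delta(X)$ is the set of hyperedges meeting both $X$ and $V\setminus X$. We write $\mathrm{cost}_w$ for the corresponding cost, and $\delta(\mathcal P)=\bigcup_i\delta(V_i)$.

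Answering a question of Lawler [14], Chandrasekaran and Chekuri [6] found a minmax $k$-partition of a hypergraph in polynomial time for fixed $k$. Their algorithm works for every symmetric submodular function and takes time $n^{O(k^2)}T$, where $T$ is the time for one evaluation. It returns one partition that is optimal for one function. We consider partitions that must meet several criteria, beginning with hypergraphs.

**Theorem 1.1** *Let $G$ be a hypergraph with $n$ vertices, $m\ge1$ hyperedges and non-negative weight functions $w_1,\dots,w_t$. A randomized algorithm running in time $n^{O(tk^2)}m^{O(tk)}$ returns a list of $k$-partitions that has the following property with probability at least $1-2^{-n}$. For every $k$-partition $\mathcal P$, some listed $\mathcal P'$ satisfies*
$$\mathrm{cost}_{w_j}(\mathcal P')\le \mathrm{cost}_{w_j}(\mathcal P)\quad\text{and}\quad w_j(\delta(\mathcal P'))\le w_j(\delta(\mathcal P))\qquad\text{for all } j\in[t].$$

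For fixed $k$ and $t$, we can therefore minimize $\max_j\max_i w_j(\delta(V_i))$ exactly in randomized polynomial time. We can also minimize any one of the $2t$ quantities above subject to arbitrary budgets on the others.

For general symmetric submodular functions we restrict the budgets. In exchange, the algorithm is deterministic and handles assignment costs. Given $c:V\times[k]\to\mathbb R$, the *assignment cost* of $(V_1,\dots,V_k)$ is $\sum_i\sum_{v\in V_i}c(v,i)$.

**Theorem 1.2** *Let $f_1,\dots,f_t:2^V\to\mathbb R$ be symmetric submodular functions, each with evaluation time at most $T$. Let $2\le K\le n$, and let budgets $\lambda_j\le \mathrm{OPT}_K(f_j)$ be given. Call a $k$-partition $\mathcal P$ feasible if $\mathrm{cost}_{f_j}(\mathcal P)\le\lambda_j$ for all $j$. In deterministic time $n^{O(tkK)}T$, one can find a feasible partition of minimum assignment cost or report that none exists. All feasible partitions can be listed with delay $n^{O(tkK)}T$.*

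With $t=1$, $K=k$ and $\lambda_1=\mathrm{OPT}_k(f_1)$, this strengthens the main theorem of [6] at the same running time. For example, we can decide whether a partial assignment of any number of elements extends to a minmax partition. Some restriction on the budgets is needed here. Assignment costs can prescribe terminals, and minmax multiway cut is NP-hard for four terminals [18].

The quadratic dependence of the exponent on $k$ is optimal in both theorems.

**Theorem 1.3** *Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed $k$, neither of the following problems can be solved in time $O(|I|^{\gamma k^2})$. Here $|I|$ is the length of the input, with numbers written in binary.*

*(a) Given a graph with two weight functions, minimize $\max\{\mathrm{cost}_{w_1},\mathrm{cost}_{w_2}\}$ over all $k$-partitions.*

*(b) Given a graph with one weight function, minimize a given assignment cost over its minmax $k$-partitions.*

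*Under randomized ETH, the same holds for bounded-error algorithms.*

We do not speed up the problem with a single criterion, and Theorem 1.3 does not apply to it. We also do not prove Theorem 1.1 for general symmetric submodular functions. Our upper bounds count arithmetic operations and random choices at unit cost.

### 1.1 Motivation and Related Problems

The minmax objective models the largest communication load of a part. Several weight functions arise when there are several resources or several possible traffic patterns. Assignment costs model the expense of moving elements from their current locations.

*Multicriteria cuts.* Armon and Zwick [3] studied multicriteria global cuts in graphs. Strongly polynomial bounds for graphs and for hypergraphs of constant rank appear in [1, 2, 5]. These results do not carry over to arbitrary rank, where the number of 2-approximate minimum cut-sets can be exponential.

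Beideman, Chandrasekaran and Xu [5] asked about arbitrary rank. The closest earlier result to Theorem 1.1 is due to Chandrasekaran, Chekuri and Zhu [7]. They gave a quasi-polynomial algorithm and a PTAS for two parts and a constant number of criteria. Our concern is the minmax objective for any fixed number of parts.

*All optimum solutions.* For $k=2$, Cunningham's decomposition [10] represents all minimum cuts of a symmetric submodular function, and Xu [19] computes it in cubic time. The closest earlier result to Theorem 1.2 is due to Beideman, Chandrasekaran and Wang [4]. For hypergraphs and fixed $k$, they enumerate the sets $\delta(\mathcal P)$ of all minmax partitions $\mathcal P$. We describe the partitions themselves, of which there may be exponentially many, and we need only an evaluation oracle.

*Lower bounds.* For a single criterion, Chandrasekaran and Wang [8] rule out time $n^{o(k)}$ under ETH. Graphs can have $n^{\Omega(k^2)}$ minmax cut-sets [4]. This count limits enumeration, whereas Theorem 1.3 concerns finding one solution.

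### 1.2 Technical Overview and Main Structural Result

We identify a $k$-partition with the map $\varphi:V\to[k]$ that sends $V_i$ to $i$. A *template* consists of a list $L(v)\subseteq[k]$ for each $v\in V$ and a set of inequalities of the form $\varphi(u)\le\varphi(v)$. A map *obeys* the template if it satisfies these inequalities and $\varphi(v)\in L(v)$ for all $v$.

**Theorem 1.4** *Let $f$ be symmetric submodular, $2\le K\le n$ and $\lambda\le\mathrm{OPT}_K(f)$. In time $n^{O(kK)}T$, one can compute $n^{O(kK)}$ templates such that a map $V\to[k]$ is a $k$-partition of cost at most $\lambda$ if and only if it obeys one of them.*

The proof starts from the uncrossing theorem of [6], which shows that every part is a minimum cut for a few terminals. In [6], ties between such cuts are broken by maximality. We must keep all the ties, and we must choose one cut for each part so that the chosen sets partition $V$. Posimodularity turns this exact-cover condition into monotone inequalities. Templates for different functions can then be superimposed and solved by a minimum cut computation.

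With arbitrary budgets, an uncrossing step may help one function and hurt another, so Theorem 1.1 needs a different approach. We recover one part at a time by random contraction in two stages. The first stage contracts only small hyperedges and sets aside nodes that have little weight on them. It has $O(\log n)$ rounds, each succeeding with probability $2^{-O(kt)}$. The second stage treats all the nodes set aside together. Its success probability is only inverse polynomial, but it is run just once.

**Organization.** Section 2 proves Theorem 1.4. Section 3 gives the algorithms for Theorems 1.2 and 1.1. Section 4 proves Theorem 1.3, and Section 5 lists open questions.

## 2 Main Structural Theorem

In this section $f$ is symmetric submodular. We use two standard facts [17].

- The function $f$ is *posimodular*: $f(A)+f(B)\ge f(A\setminus B)+f(B\setminus A)$.
- The minimizers of $f$ over $\{Y:A\subseteq Y\subseteq B\}$ are closed under union and intersection. The smallest one can be found in time $n^{O(1)}T$.

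### 2.1 Few Terminals Suffice

We restate the uncrossing theorem of Chandrasekaran and Chekuri.

**Theorem 2.1** ([6, Theorem 2.1]) *Let $\emptyset\ne X\subsetneq V$, let $K\ge2$, and let $C=\{u_1,\dots,u_K\}\subseteq X$. For each $i$, let $B_i$ minimize $f$ subject to $C\setminus\{u_i\}\subseteq B_i\subseteq X$. If $u_i\notin B_i$ for all $i$, then $\mathrm{OPT}_K(f)\le\max_i f(B_i)$.*

The next lemma adapts the proof of [6, Theorem 1.3]. A version for hypergraphs appears in [4].

**Lemma 2.1** *Let $\emptyset\ne X\subsetneq V$ and $f(X)\le\mathrm{OPT}_K(f)$. There are non-empty sets $S\subseteq X$ and $S'\subseteq V\setminus X$, each of size at most $K-1$, such that $X$ minimizes $f$ over $\{Y:S\subseteq Y\subseteq V\setminus S'\}$.*

***Proof*** For $S\subseteq X$, let $\rho(S)=\min\{f(Y):S\subseteq Y\subseteq X\}$. We first find $S$ with $\rho(S)=f(X)$. If $|X|<K$, take $S=X$. Otherwise let $S$ maximize $\rho$ among the subsets of $X$ of size $K-1$.

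Suppose that $\rho(S)<f(X)$. The largest minimizer defining $\rho(S)$ then misses some $u\in X$. Hence $C=S\cup\{u\}$ satisfies $\rho(C)>\rho(S)$. Write $C=\{u_1,\dots,u_K\}$ and choose minimizers $B_i$ as in Theorem 2.1. By the choice of $S$, we have $f(B_i)\le\rho(S)<\rho(C)$, so $u_i\notin B_i$. Theorem 2.1 now gives $\mathrm{OPT}_K(f)\le\rho(S)<f(X)$, a contradiction.

Apply the same argument to $V\setminus X$ to obtain $S'$. Let $S\subseteq Y\subseteq V\setminus S'$. The choice of $S$ gives $f(X\cap Y)\ge f(X)$. The choice of $S'$ and symmetry give $f(X\cup Y)\ge f(X)$. By submodularity, $f(Y)\ge f(X)$. □

### 2.2 Partitions into Minimum Isolating Cuts

Fix disjoint non-empty sets $Z_1,\dots,Z_k\subseteq V$. Let $\mu_i$ be the minimum of $f$ over the sets that contain $Z_i$ and avoid every other $Z_l$. Call the minimizers *$i$-tight*. A $k$-partition is *tight* if its $i$th part is $i$-tight for every $i$.

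Let $Y$ be $i$-tight and $Y'$ be $l$-tight, where $l\ne i$. Then $f(Y\setminus Y')\ge\mu_i$ and $f(Y'\setminus Y)\ge\mu_l$. Posimodularity forces equality in both, so
$$Y\setminus Y'\text{ is $i$-tight.}\tag{1}$$

Let $L(v)$ be the set of indices $i$ such that $v$ lies in some $i$-tight set. For $i\in L(v)$, let $N_i(v)$ be the smallest $i$-tight set containing $v$.

For two terminals, describing minimum cuts by such sets goes back to Picard and Queyranne [16]. He, Huang and Saranurak [12] used posimodularity to rule out triple overlaps of minimum isolating cuts in graphs. Triple overlaps do occur for general functions, and part (iii) below describes them.

**Lemma 2.2** *Let $i\in L(v)$ and $u\in N_i(v)$.*

*(i) For every $l\in L(u)\setminus\{i\}$, we have $v\in N_l(u)$. In particular, $L(u)\subseteq L(v)$.*

*(ii) If $|L(u)|\ge2$, then $L(u)=L(v)$.*

*(iii) If $|L(u)|\ge3$, then $u\in N_h(v)$ for every $h\in L(v)$.*

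***Proof*** (i) By (1), the set $N_i(v)\setminus N_l(u)$ is $i$-tight. It misses $u$, so it is a proper subset of $N_i(v)$. By minimality it also misses $v$.

(ii) Choose $l\in L(u)\setminus\{i\}$. Then $v\in N_l(u)$. Applying (i) with $u$ and $v$ exchanged gives $L(v)\subseteq L(u)$.

(iii) Choose $l\in L(u)\setminus\{i,h\}$. By (i), $v\in N_l(u)$. Since $h\in L(v)\setminus\{l\}$, a second application of (i) gives $u\in N_h(v)$. □

**Lemma 2.3** *In time $n^{O(1)}T$, one can compute a template that is obeyed by exactly the tight partitions.*

***Proof*** We claim that $\varphi$ is a tight partition if and only if $\varphi(v)\in L(v)$ for all $v$ and
$$\varphi(v)=i\ \Longrightarrow\ \varphi(u)=i\qquad\text{for all } v\in V,\ i\in L(v),\ u\in N_i(v).\tag{2}$$
Necessity follows from the definitions. For sufficiency, the elements of $Z_i$ have list $\{i\}$, so $\varphi^{-1}(i)$ is non-empty. By (2), it is the union of the sets $N_i(v)$ over its elements, and hence it is $i$-tight.

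We now rewrite each implication in (2), assuming the list constraints. Note that $i\in L(u)$.

- If $L(u)=\{i\}$, the implication always holds.
- If $L(u)=\{i,l\}$, then also $L(v)=\{i,l\}$. The implication is equivalent to $\varphi(u)\le\varphi(v)$ when $i<l$, and to $\varphi(v)\le\varphi(u)$ when $i>l$.
- If $|L(u)|\ge3$, then by Lemma 2.2(iii) the implication from $v$ to $u$ occurs in (2) for every index in $L(v)$. Together these implications say $\varphi(u)=\varphi(v)$, which is a pair of inequalities.

The lists and the sets $N_i(v)$ are found by polynomially many submodular minimizations. □

### 2.3 Proof of Theorem 1.4

Enumerate all tuples $(Z_1,\dots,Z_k)$ of disjoint non-empty sets of total size at most $2k(K-1)$. There are $n^{O(kK)}$ of them. For each tuple with $\max_i\mu_i\le\lambda$, output the template of Lemma 2.3. Every map obeying such a template is a $k$-partition of cost at most $\lambda$.

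Conversely, let $(V_1,\dots,V_k)$ have cost at most $\lambda$. Apply Lemma 2.1 to each $V_i$ to obtain $S_i$ and $S_i'$. Put $Z=\bigcup_i(S_i\cup S_i')$ and $Z_i=Z\cap V_i$. Every set containing $Z_i$ and avoiding $Z\setminus Z_i$ contains $S_i$ and avoids $S_i'$. Thus $V_i$ is $i$-tight and $\mu_i=f(V_i)\le\lambda$. The template of this tuple is output, and the partition obeys it. □

## 3 Algorithms

### 3.1 Symmetric Submodular Functions

***Proof of Theorem 1.2*** Apply Theorem 1.4 to each pair $(f_j,\lambda_j)$. For every choice of one template per function, intersect the lists and take all the inequalities. This gives $n^{O(tkK)}$ templates. A map is a feasible partition if and only if it obeys one of them.

To optimize over a template, use binary variables $x_{v,i}$ meaning $\varphi(v)\ge i$, with $x_{v,1}=1$ and $x_{v,k+1}=0$. The constraints are:

- $x_{v,i+1}\le x_{v,i}$ for all $v$ and $i$;
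- $x_{v,i}\le x_{v,i+1}$ whenever $i\notin L(v)$;
- $x_{u,i}\le x_{v,i}$ for all $i$, for each inequality $\varphi(u)\le\varphi(v)$.

The objective $\sum_{v,i}c(v,i)(x_{v,i}-x_{v,i+1})$ is linear. This is a minimum-weight closure problem, which reduces to one minimum cut computation [15]. We return the best solution over all templates.

By shrinking lists, the same method decides whether a partial map extends to a feasible partition. A depth-first search through the extendable partial maps therefore lists each feasible partition once, with the stated delay. □

### 3.2 Hypergraphs: Contracting Small Hyperedges

For the rest of this section, let $G=(V,E)$, $q=k-1$ and $\Lambda=32qt$. We maintain a partition of $V$ into *nodes*, which are initially singletons. *Contracting* a hyperedge merges the nodes that it meets. Each node is either *active* or *frozen*.

```
Procedure Shrink
  Make all nodes active
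  While the set U of active nodes has size N > Λ:
    E' ← hyperedges that meet only active nodes,
         and meet at least 2 and at most N/Λ of them
    d_j(v) ← total w_j-weight of the hyperedges of E' meeting v
    g ← ⌈N/(8t)⌉
    Pick (a_1,...,a_t) uniformly among the non-negative integer
         vectors with sum at most 2t
    For j = 1,...,t:
        Sort U \ (A_1 ∪ ... ∪ A_{j-1}) by non-increasing d_j
        A_j ← the first a_j·g nodes;  A'_j ← the next g nodes
    If a_1 + ... + a_t < 2t:
        Freeze all nodes of U outside the sets A_j and A'_j
    Else:
        For each j with a_j > 0:
            τ_j ← min{d_j(v) : v ∈ A_j};  abort if τ_j = 0
        r(e) ← sum of w_j(e)/τ_j over these j
        Select each e ∈ E' independently with probability r(e)/(1+r(e))
        Contract the selected hyperedges
        Abort if more than 95N/96 active nodes remain
```

The hyperedges in $E'$ are *local* in that round. The nodes frozen in one round form a *batch*. Shrink never changes a frozen node.

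Since $N>32t$, we have $3tg\le 15N/32$. So the sets $A_j$ and $A_j'$ exist, and a freezing round leaves between $1$ and $N/2$ active nodes. Hence there are at most $96\ln n$ rounds, and some node is still active at the end.

For the analysis, fix $\emptyset\ne X\subsetneq V$ and let $F=\delta(X)$. Choosing a criterion by node degrees follows [2, 5]. Treating small and large hyperedges separately appears in [11].

**Lemma 3.1** *With probability $n^{-O(qt)}$, Shrink does not abort, contracts no hyperedge of $F$, and freezes only nodes $v$ satisfying*
$$d_j(v)\le \frac{w_j(F\cap E')}{2q}\qquad\text{for all } j,\tag{3}$$
*where $d_j$ and $E'$ refer to the round in which $v$ is frozen.*

***Proof*** Condition on the history before a round. Call a node *$j$-high* if it violates (3) for the index $j$. Define a vector $a$ inductively by
$$a_j=\min\Big\{\lfloor h_j/g\rfloor,\ 2t-\sum_{l<j}a_l\Big\},$$
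where $h_j$ counts the $j$-high nodes in $U\setminus(A_1\cup\dots\cup A_{j-1})$. The procedure picks this vector with probability $\binom{3t}{t}^{-1}\ge8^{-t}$. Assume that it does.

**Case 1:** $\sum_j a_j<2t$. Then $a_j=\lfloor h_j/g\rfloor$ for all $j$. Every $j$-high node therefore lies in $A_1\cup\dots\cup A_j\cup A_j'$, and the frozen nodes satisfy (3).

**Case 2:** $\sum_j a_j=2t$. Every node of $A_j$ is $j$-high, so $\tau_j>w_j(F\cap E')/(2q)\ge0$ whenever $a_j>0$. Hence $r(F\cap E')\le2qt$. The probability that no hyperedge of $F$ is selected is
$$\prod_{e\in F\cap E'}\frac1{1+r(e)}\ge \exp(-2qt).$$

The set $A=\bigcup_j A_j$ has $2tg\ge N/4$ nodes. Each of them meets local hyperedges of total $r$-weight at least $1$. Summed over all nodes, the contribution of $F$ to these weights is at most $2qt\cdot N/\Lambda=N/16$. Thus some $N'\ge N/8$ nodes each meet hyperedges of $E'\setminus F$ of total $r$-weight at least $1/2$.

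Each of these nodes meets a selected hyperedge outside $F$ with probability at least $1-1/(1+1/2)=1/3$. The number that do so is at most $N'$ and has expectation at least $N'/3$. It is therefore at least $N'/6\ge N/48$ with probability at least $1/5$. In that event, contraction reduces the number of active nodes by at least $N/96$. The event is independent of the selections within $F$.

So each round behaves as required with conditional probability at least $8^{-t}\exp(-2qt)/5$. Multiplying over at most $96\ln n$ rounds proves the lemma. □

### 3.3 Hypergraphs: A Hitting Lemma

The second stage must hit a family of hyperedge sets while avoiding the unknown set $F$. Our sampling rule adapts the dampened sampling of Chandrasekaran, Xu and Yu [9] to an arbitrary family.

**Lemma 3.2** *There is a randomized polynomial-time procedure with the following guarantee. Its input is $w:E\to\mathbb R_{\ge0}$ and a family $\mathcal A$ of $M\ge1$ subsets of $E$, possibly with repetitions. Suppose that $F\subseteq E$ satisfies*
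$$w(A\setminus F)>\tfrac12\,w(F\setminus A)\qquad\text{for all }A\in\mathcal A.\tag{4}$$
*Then, with probability at least $1/(mM^3)$, the output is a subset of $E\setminus F$ that meets every member of $\mathcal A$.*

***Proof*** For the current family, let $\alpha_e$ be the fraction of members that do not contain $e$. A *step* picks a hyperedge $e$ with $\alpha_e<1$, with probability proportional to $w(e)\alpha_e$, and deletes the members containing $e$. If all these weights are zero, the step does nothing. The procedure picks $s\in\{0,\dots,M-1\}$ uniformly and performs $s$ steps. It outputs the hyperedges picked, together with one uniformly random hyperedge of $E$.

Call a family *final* if some hyperedge outside $F$ lies in all its members. We show by induction on $M$ that repeated steps reach a final family, without picking from $F$, with probability at least $M^{-2}$. This is clear if the family is already final. By (4), that includes the case $M=1$.

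Otherwise let $E_0=\{e\notin F:\alpha_e<1,\ w(e)>0\}$. This set is non-empty by (4), and $\alpha_e>0$ for all $e\in E_0$. Averaging (4) over the family gives
$$\sum_{e\in F}w(e)\alpha_e\le2\sum_{e\in E_0}w(e)(1-\alpha_e).$$
The total sampling weight $W$ therefore satisfies
$$0<W\le\sum_{e\in E_0}w(e)(2-\alpha_e)\le\sum_{e\in E_0}\frac{w(e)}{\alpha_e}.$$
Picking $e\in E_0$ leaves $\alpha_eM$ members, where $1\le\alpha_eM<M$. By induction, the probability in question is at least
$$\sum_{e\in E_0}\frac{w(e)\alpha_e}{W}\cdot\frac1{(\alpha_eM)^2}\ge\frac1{M^2}.$$

Such a run reaches a final family within $M-1$ steps. The value $s$ equals this number of steps with probability $1/M$. The last random hyperedge then lies outside $F$ and in all remaining members with probability at least $1/m$. □

### 3.4 Proof of Theorem 1.1

A *group* is a set $Q$ of $q$ nodes from the same batch. There are at most $n^q$ groups. Let $\mathcal P_Q$ be the $k$-partition whose parts are the nodes of $Q$ and the rest of $V$. The last part is non-empty because some node is active. Put
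$$\Gamma(Q)=\bigcup_{v\in Q}\delta(v)=\delta(\mathcal P_Q),\qquad A(Q)=\Gamma(Q)\setminus E',$$
where $E'$ is the set of local hyperedges in the round that froze $Q$.

```
Procedure Trial
  Run Shrink; stop if it aborts
  Output the partition P_Q for every group Q
  For j = 1,...,t:
      Sort the groups by non-increasing w_j(Γ(Q))
      Pick a uniformly random prefix, possibly empty
      H_j ← output of Lemma 3.2 for w_j and the sets A(Q) in the prefix
            (H_j ← ∅ if the prefix is empty)
  Contract all hyperedges of H = H_1 ∪ ... ∪ H_t
  Output the union of a uniformly random set of the resulting nodes
```

**Lemma 3.3** *Let $\emptyset\ne X\subsetneq V$. With probability at least $n^{-O(qt)}m^{-t}$, Trial outputs either the set $X$ or a $k$-partition $\mathcal P'$ with $w_j(\delta(\mathcal P'))\le w_j(\delta(X))$ for all $j$.*

***Proof*** Let $F=\delta(X)$, and condition on an outcome of Shrink as in Lemma 3.1. Call a group $Q$ *$j$-heavy* if $w_j(\Gamma(Q))>w_j(F)$. If some group is heavy for no $j$, then $\mathcal P_Q$ is the required partition. So assume that every group is $j$-heavy for some $j$.

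Let $Q$ be $j$-heavy and write $A=A(Q)$. By (3), and because $F\cap E'\subseteq F\setminus A$,
$$w_j(\Gamma(Q)\cap E')\le\sum_{v\in Q}d_j(v)\le\tfrac12w_j(F\cap E')\le\tfrac12w_j(F\setminus A).$$
Hence $w_j(A)>w_j(F)-\frac12w_j(F\setminus A)$. Subtracting $w_j(A\cap F)$ from both sides gives (4).

The $j$-heavy groups form a prefix of the $j$th order. By Lemma 3.2, with probability at least $\big((n^q+1)\,m\,n^{3q}\big)^{-t}$ the set $H$ avoids $F$ and meets $A(Q)$ for every group $Q$. Assume that this happens. No hyperedge of $F$ is then ever contracted, so $X$ is a union of final nodes.

It remains to count the final nodes. Call a frozen node *exceptional* if it meets no hyperedge of $H$ that was non-local in its round. A batch has fewer than $q$ exceptional nodes, since $q$ of them would form a group with $H\cap A(Q)=\emptyset$.

At most $\Lambda$ final nodes contain no frozen node. Charge every other final node to the earliest batch from which it contains a node $v$. Suppose that $v$ is not exceptional, and let $e\in H$ be a non-local hyperedge meeting $v$. We may take $e\in\delta(v)$: indeed, the count of exceptional nodes above is unchanged if only hyperedges of $\delta(v)$ are considered, because $A(Q)\subseteq\bigcup_{v\in Q}\delta(v)$.

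By the choice of the batch, $e$ meets no node frozen earlier. It meets at least two nodes and is non-local, so it met more than $N/\Lambda$ of the $N$ nodes active in that round. All of these lie in the same final node. Thus at most $q+\Lambda$ final nodes are charged to each batch.

There are consequently at most $\Lambda+96(q+\Lambda)\ln n=O(qt\log n)$ final nodes. The random union equals $X$ with probability $n^{-O(qt)}$. □

***Proof of Theorem 1.1*** Let $p=n^{-O(qt)}m^{-t}$ be the bound of Lemma 3.3, and run Trial $\lceil 2n/p\rceil$ times. List all partitions that are output, and all $k$-tuples of output sets that form a $k$-partition. This takes time $n^{O(tk^2)}m^{O(tk)}$.

With probability at least $1-2^n\exp(-2n)\ge1-2^{-n}$, the event of Lemma 3.3 occurs for every $X$ in some run. Assume so, and let $\mathcal P$ be a $k$-partition. If all its parts were output, then $\mathcal P$ itself is listed. Otherwise there are a part $X$ and a listed $\mathcal P'$ such that, for all $j$,
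$$\mathrm{cost}_{w_j}(\mathcal P')\le w_j(\delta(\mathcal P'))\le w_j(\delta(X))\le\mathrm{cost}_{w_j}(\mathcal P)\le w_j(\delta(\mathcal P)).\qquad\square$$

## 4 Lower Bound

We reduce from 3-SAT with at most three occurrences of each variable. Under ETH, there is $\varepsilon>0$ such that instances with $s$ clauses cannot be decided in time $O(2^{\varepsilon s})$. This follows from the sparsification lemma [13] and the usual splitting of variables. The same holds for bounded-error algorithms under randomized ETH.

We pass through an intermediate problem. Let $J$ be a multigraph with edge weights $p$, and let $\sigma$ be a target. An edge set is *exact* if its edges at each vertex have total weight $\sigma$.

**Lemma 4.1** *Fix $h\ge1$. From a formula as above, one can construct a loopless multigraph $J$ on $4h$ vertices, a positive integer $\sigma$, and integer weights $p(e)\ge\sigma/(3h)$, such that an exact set exists if and only if the formula is satisfiable. The instance has length $O(2^{8s/h^2})$, and the construction takes time polynomial in this bound.*

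***Proof*** *Cells.* Divide the clauses evenly into $h$ rows. The *type* of a variable is the multiset of rows in which it occurs, so there are at most $(h+1)^3$ types. Divide the variables of each type evenly into $h$ columns. Cell $(i,l)$ consists of the occurrences of variables of column $l$ in clauses of row $i$. It contains at most $3s/h^2+O(h^3)$ occurrences.

A *label* of an occurrence consists of a value in $\{0,1\}$ and a pointer to a position in its clause. If the pointer selects this occurrence, the value must make the literal true. The formula is satisfiable if and only if there is a labeling in which pointers agree within each clause and values agree for each variable. Write these agreements as linear equations, each stating that a difference is zero.

An *option* of a cell is a labeling of its occurrences. Each cell has $O(6^{3s/h^2})$ options. Number them consecutively by positive integers $\iota(o)$. Let $\xi(o)$ be the vector of contributions of $o$ to the pointer equations, and let $\eta(o)$ be the vector of its contributions to the value equations. These two vectors use disjoint coordinates. Each pointer equation involves only one row, and each value equation involves only one column. So the formula is satisfiable if and only if there are options $o_{il}$ with
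$$\sum_l\xi(o_{il})=0\ \text{ for all } i,\qquad \sum_i\eta(o_{il})=0\ \text{ for all } l.\tag{5}$$

*The multigraph.* The vertices are $r_i,r_i'$ for each row and $c_l,c_l'$ for each column. Introduce a new coordinate for each cell, with unit vector $u_{il}$. For each option $o$ of cell $(i,l)$, add four edges carrying the following vectors.

| Edge | Vector |
|---|---|
| $r_ic_l$ | $\xi(o)+\eta(o)+\iota(o)u_{il}$ |
| $r_ic_l'$ | $-\eta(o)-\iota(o)u_{il}$ |
| $r_i'c_l$ | $-\xi(o)-\iota(o)u_{il}$ |
| $r_i'c_l'$ | $\iota(o)u_{il}$ |

Properly edge-colour the underlying graph $K_{2h,2h}$ with $2h$ colours. Introduce a coordinate for each colour, and add to each edge's vector the unit vector of its colour. Call the result $y_e$. Let $z$ be $1$ on the colour coordinates and $0$ elsewhere.

Suppose that an edge set has vector sum $z$ at every vertex. The colour coordinates force exactly one edge between each adjacent pair of vertices. The coordinate $u_{il}$ forces the four edges of cell $(i,l)$ to come from the same option. The remaining coordinates then say exactly (5). Conversely, options satisfying (5) give such an edge set.

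*The weights.* Let $\beta=2+\sum_e\|y_e\|_\infty$. For a vector $y$ with coordinates $y(0),y(1),\dots$, put $\nu(y)=\sum_d y(d)\beta^d$. A non-zero integer vector with entries of absolute value less than $\beta$ has $\nu\ne0$. Set
$$P=10\Big(\nu(z)+\sum_e|\nu(y_e)|\Big),\qquad p(e)=P+\nu(y_e),\qquad\sigma=2hP+\nu(z).$$
A set of edges has weight $\sigma$ if and only if it has $2h$ edges and vector sum $z$. Moreover, vector sum $z$ already forces $2h$ edges. This proves the equivalence.

We have $p(e)\ge0.9P$ and $\sigma\le(2h+0.1)P$, so $p(e)\ge\sigma/(3h)$. All numbers have $s^{O(1)}$ bits, and $6^3<2^8$, which gives the bound on the length. □

***Proof of Theorem 1.3*** Let $k\ge38$ and $h=\lfloor(k-2)/18\rfloor\ge k/36$. Take $(J,p,\sigma)$ from Lemma 4.1, and multiply $p$ and $\sigma$ by $2k$. Write $p(J)$ for the total weight and $D_a$ for the weight of the edges at $a$. Orient the edges of $J$ arbitrarily.

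*The graph.* There are $k$ *cores*: the $4h$ vertices of $J$, and $k-4h$ *idle* cores arranged in a cycle. Join every two cores by an edge of $w_1$-weight $W=2\sigma/k$, and add $\sigma/2$ on the edges of the idle cycle. For each edge $e=(a,b)$ of $J$, add a *satellite* $x_e$, joined to $a$ by an edge of $w_1$-weight $p(e)$. Put
$$\lambda=(k-1)W+\sigma<3\sigma.$$

We claim that a $k$-partition with $\mathrm{cost}_{w_1}\le\lambda$ has exactly one core in each part. A part with between $2$ and $k-2$ cores has cut weight at least $2(k-2)W>\lambda$. If a part has at least $k-1$ cores, then at least $k-2$ parts contain only satellites. The edges of these satellites have total weight at least $(k-2)\sigma/(3h)\ge6\sigma$, and they enter at most two parts. One of those parts has cut weight at least $3\sigma>\lambda$. This proves the claim.

In such a partition, the edges between cores already contribute $\lambda$ to the part of an idle core. So that part contains no satellite, and the cost is exactly $\lambda$. Placing each $x_e$ with the tail of $e$ attains this cost. Hence the optimum for $w_1$ is $\lambda$.

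Call a partition *proper* if it separates the cores and places each $x_e$ with an end of $e$. For a proper partition, let $S$ be the set of edges $e$ whose satellite is placed with the head. Let $p_S(a)$ be the weight of the edges of $S$ at $a$. The part of a vertex $a$ of $J$ has $w_1$-cut weight $(k-1)W+p_S(a)$. Thus a proper partition is minmax if and only if $p_S(a)\le\sigma$ for all $a$.

*Problem (b).* Index the parts by the cores. A core costs $0$ in its own part. A satellite $x_e$ costs $p(e)$ in the part of the tail and $0$ in the part of the head. Every other assignment costs $p(J)+1$.

A minmax partition of assignment cost at most $p(J)-2h\sigma$ is proper and has $p(S)\ge2h\sigma$. The $4h$ values $p_S(a)\le\sigma$ sum to $2p(S)$, so $S$ is exact. Conversely, an exact set gives a minmax partition of that assignment cost.

*Problem (a).* Let $W'=p(J)+\sigma$. Give each edge between cores $w_2$-weight $W'$, with two modifications. Subtract $\sigma/2$ on the idle cycle. For each vertex $a$ of $J$, subtract $D_a$ on the edge from $a$ to one fixed idle core. For each $e=(a,b)$, join $x_e$ to $b$ by an edge of $w_2$-weight $p(e)$. Weights not specified are zero. Put $\lambda'=(k-1)W'-\sigma$.

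An exact set gives a proper partition with $\mathrm{cost}_{w_1}\le\lambda$ and $\mathrm{cost}_{w_2}\le\lambda'$. Indeed, the part of $a$ has $w_2$-cut weight $(k-1)W'-D_a+(D_a-\sigma)=\lambda'$, and each idle part has at most $\lambda'$.

Conversely, suppose that a partition meets both budgets. It separates the cores, and no idle part contains a satellite. The satellite edges crossing the part of $a$ have $w_1$-weight at most $\sigma$ and $w_2$-weight at most $D_a-\sigma$. These bounds sum to $2p(J)$ over all $a$ and both weight functions. A satellite $x_e$ contributes $2p(e)$ to the sum if it is placed with an end of $e$, and $4p(e)$ otherwise. So the partition is proper and all the bounds are tight, which makes $S$ exact.

Multiplying $w_1$ by $\lambda'$ and $w_2$ by $\lambda$ makes the two budgets equal and gives an instance of (a).

*Running time.* For fixed $k$, both instances have length $2^{O(s/k^2)}$ and are built in time $2^{O(s/k^2)}$, with absolute constants in the exponents. An algorithm running in time $O(|I|^{\gamma k^2})$ would decide the formula in time $2^{O(\gamma s+s/k^2)}$. This is $O(2^{\varepsilon s})$ when $\gamma$ is small and $k$ is large, a contradiction. □

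## 5 Conclusion

For fixed $k$, minmax partitioning remains tractable with a constant number of criteria in two settings. The first is hypergraphs with arbitrary budgets, using randomization. The second is symmetric submodular functions with assignment costs and with budgets at most $\mathrm{OPT}_K$ for a fixed $K$.

We leave open whether Theorem 1.1 holds for all symmetric submodular functions given by evaluation oracles. It would also be interesting to derandomize that theorem and to make its running time linear in $m$, as it is for one criterion in [6].

## References

1. Aissi, H., Mahjoub, A.R., McCormick, S.T., Queyranne, M.: Strongly polynomial bounds for multiobjective and parametric global minimum cuts in graphs and hypergraphs. Math. Program. **154** (2015)
2. Aissi, H., Mahjoub, A.R., Ravi, R.: Randomized contractions for multiobjective minimum cuts. In: ESA (2017)
3. Armon, A., Zwick, U.: Multicriteria global minimum cuts. Algorithmica **46** (2006)
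4. Beideman, C., Chandrasekaran, K., Wang, W.: Counting and enumerating optimum cut sets for hypergraph $k$-partitioning problems for fixed $k$. In: ICALP (2022)
5. Beideman, C., Chandrasekaran, K., Xu, C.: Multicriteria cuts and size-constrained $k$-cuts in hypergraphs. arXiv:2006.11589 (2020)
6. Chandrasekaran, K., Chekuri, C.: Min–max partitioning of hypergraphs and symmetric submodular functions. Combinatorica (2023). doi:10.1007/s00493-023-00021-y
7. Chandrasekaran, K., Chekuri, C., Zhu, W.: Multiobjective hypergraph min-cut in quasi-polynomial time. arXiv:2609.04389 (2026)
8. Chandrasekaran, K., Wang, W.: Fixed parameter approximation scheme for min-max $k$-cut. Math. Program. (2023)
9. Chandrasekaran, K., Xu, C., Yu, X.: Hypergraph $k$-cut in randomized polynomial time. Math. Program. **186** (2021)
10. Cunningham, W.H.: Decomposition of submodular functions. Combinatorica **3** (1983)
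11. Ghaffari, M., Karger, D., Panigrahi, D.: Random contractions and sampling for hypergraph and hedge connectivity. In: SODA (2017)
12. He, Z., Huang, S.-E., Saranurak, T.: Cactus representations in polylogarithmic max-flow via maximal isolating mincuts. arXiv:2311.10706 (2023)
13. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63** (2001)
14. Lawler, E.: Cutsets and partitions of hypergraphs. Networks **3** (1973)
15. Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Manag. Sci. **22** (1976)
16. Picard, J.-C., Queyranne, M.: On the structure of all minimum cuts in a network and applications. Math. Program. Study **13** (1980)
17. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
18. Svitkina, Z., Tardos, É.: Min-max multiway cut. In: APPROX (2004)
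19. Xu, C.: All minimum cuts of symmetric submodular functions. arXiv:2611.08253 (2026)
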